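# Johnson–Lindenstrauss embeddings for noisy vectors in every $\ell_p$: the optimal dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the dimension of noisy vectors can be reduced in $\ell_p$, $1\le p<\infty$, by a map chosen without seeing the data. Each of $N$ vectors in $\mathbb R^n$ carries Gaussian noise whose norm is about a fraction $\tau$ of its own. Under mild conditions on $N$, a nonlinear combination of subsampling and hashing preserves all $\ell_p$ distances up to a factor $1+\epsilon$ in dimension $O_{p,\epsilon}(\tau^{-p}\log N)$. For every $p\ne2$ and every constant distortion we prove a matching lower bound, valid for all oblivious maps, linear or not. For small noise the optimal dependence on the accuracy is $\exp(\Theta(\epsilon^{-1/\min\{p,2\}}))$. Neither ingredient is enough by itself: without noise, or with small noise and a linear map, the dimension must remain $\Omega(n)$.

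## 1 Introduction

Euclidean data can be compressed to logarithmic dimension by a map that is drawn before the data arrive.

**Lemma 1.1** (JL lemma [9]). *For $\epsilon,\delta\in(0,1/2]$ there is a random linear map $\ell_2^n\to\ell_2^m$, with $m=O(\epsilon^{-2}\log(N/\delta))$, that preserves the distances among any $N$ given vectors up to a factor $1+\epsilon$ with probability at least $1-\delta$.*

Johnson and Lindenstrauss asked what survives in other norms. In the worst case, logarithmic dimension is impossible for linear maps whenever $p\neq2$ [11], and for arbitrary maps when $p=1$ [6] or $p>2$ [14].

Shao [18] proposed to study embeddings under the noise model of smoothed analysis [19], and showed that noise lets subsampling and hashing compete with Gaussian matrices in $\ell_2$. We show that noise also gives a JL lemma in norms that otherwise have none, and we find its optimal dimension.

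Fix $1\le p<\infty$, write $\|\cdot\|$ for the $p$-norm, and put $q=\min\{p,2\}$. The model of [18], measured in this norm, is
$$\tilde x=x+\sigma\|x\|\,r,\qquad r\sim N(0,I_n).\tag{1.1}$$
Since $\|r\|$ is of order $n^{1/p}$, the relative size of the noise is described by
$$\tau=\min\{1,\sigma n^{1/p}\}.$$
Throughout, $N\ge2$ and $0<\delta\le1/2$.

**Definition 1.1.** A random measurable map $F:\mathbb R^n\to\mathbb R^m$ is an *oblivious $D$-embedding for noisy vectors* if, for all $x_1,\dots,x_N\in\mathbb R^n$, with probability at least $1-\delta$,
$$\|\tilde x_i-\tilde x_j\|\le\|F(\tilde x_i)-F(\tilde x_j)\|\le D\|\tilde x_i-\tilde x_j\|\quad\text{for all }i,j.\tag{1.2}$$
The $N$ noise vectors are independent of each other and of $F$.

**Theorem 1.1.** *Let $\sigma>0$ and $0<\epsilon\le1$. If $p>2$, assume $\log(N/\delta)\le n^{2/p}$. There is an oblivious $(1+\epsilon)$-embedding for noisy vectors with*
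$$m\le\min\Big\{n,\ e^{C\epsilon^{-1/q}}\,\tau^{-p}\log(N/\delta)\Big\},$$
*where $C$ depends only on $p$. Once drawn, it can be applied to a vector $x$ with $\operatorname{nnz}(x)$ nonzero entries in $O(\operatorname{nnz}(x)+m)$ expected operations.*

The second result shows that this dimension is optimal.

**Theorem 1.2.** *Let $p\ne2$, $\sigma\ge0$ and $D\ge1$. There are $c,C_0>0$, depending only on $p$ and $\max\{D,2\}$, with the following property. Assume $N/\delta\ge C_0$ if $p>2$, and $N/\delta\ge C_0\log(2n)$ if $p<2$. Let $F$ be any oblivious $D$-embedding for noisy vectors.*

*(a) We have $m\ge c\min\{n,\ \tau^{-p}\log(N/\delta)\}$. In particular, $m\ge cn$ if $\sigma=0$.*

*(b) If $D=1+\epsilon$ with $\max\{\tau,\delta/N\}\le\epsilon\le1$, then*
$$m\ge c\min\Big\{n,\ e^{c\epsilon^{-1/q}}\,\tau^{-p}\log(N/\delta)\Big\}.$$

*(c) If $F$ is linear and $\tau\le c$, then $m\ge cn$.*

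The construction also has consequences for deterministic sets.

**Corollary 1.1.** *Let $X\subset L_p$ have $N$ points, and let $0<\epsilon\le1$.*

*(i) If the ratio of the largest to the smallest distance in $X$ is $R$, then $X$ embeds in $\ell_p^m$ with distortion $1+\epsilon$ and $m\le e^{C\epsilon^{-1/q}}R^p\log N$.*

*(ii) If $X$ lies in the unit ball, then $X$ embeds in $\ell_p^m$ with additive error $\epsilon$ and $m\le e^{C\epsilon^{-1/q}}\log N$.*

All three statements are proved in Section 2.

### 1.1 Related work

For arbitrary $N$-point subsets of $L_p$, $1<p<\infty$, the recent preprint [15] obtains dimension $N^{o(1)}$ by a data-dependent map. For $p>2$, Naor and Ren [14] show that order $(\log N/(\log\log N)^2)^{p/2}$ can be necessary.

Logarithmic dimension was known under weaker guarantees. Ostrovsky and Rabani [16] preserve a bounded range of Hamming distances. For $p\le2$, Bartal and Gottlieb [4] preserve the distances in a range of ratio $R$ in dimension $O_\epsilon(R^{O(1/\epsilon)}\log N)$, without restricting the diameter. For sets of aspect ratio $R$, Corollary 1.1(i) replaces that exponent by $p$ and also covers $p>2$. Eskenazis [8] obtains additive error in dimension $O(\log N)$ when $\|\max_{x\in X}|x|\|$ is bounded, and asks about general subsets of the unit ball. Corollary 1.1(ii) gives logarithmic dimension without his assumption.

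Oblivious linear embeddings for $p<2$ are studied in [12, 20], and the lower bounds there use linearity. For $p>2$, the communication bounds of [3] also obstruct nonlinear maps. Theorem 1.2 applies to all maps on both sides of $p=2$, and shows that the costs of noise level, confidence and accuracy multiply.

Several ingredients have earlier sources. Rescaling coordinates by $\gamma^{-1/p}$ with random $\gamma$ is familiar from precision sampling [1], and subsampling at many rates followed by hashing is used in [12]. Poisson sampling with a tent-shaped cutoff on a logarithmic scale appears in [15]. There the cutoff acts on differences and is repaired by a data-dependent projection. Ours acts on each vector separately, relative to its norm, which makes the map oblivious.

The lower bound draws on concentration for antipodal pairs as in [14], Enflo's quadrilateral argument [7], the information argument of [3], and random Fourier features [17]. Lemmas 2.4 and 2.5 are quantitative metric relatives of Lamperti's disjointness criterion [10].

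## 2 Proof of the main results

Constants $c,C>0$ may change from line to line. They depend only on $p$ and, from Section 2.3 on, on $\max\{D,2\}$. We begin with standard facts, for which see [5, 13].

**Gaussian vectors.** Put $K=(2\mathbb E|r_1|^p)^{1/p}$. Markov's inequality and Gaussian concentration give, for $0<k\le\min\{n,n^{2/p}\}$,
$$\mathbb P(\|r\|\le Kn^{1/p})\ge\tfrac12,\qquad \mathbb P(\|r\|>(K+3)n^{1/p})\le e^{-4k}.\tag{2.1}$$
An $\ell_p$ ball of radius $n^{1/p}/6$ lies in an $\ell_1$ ball of radius $n/6$. Hence, for every $v$,
$$\mathbb P(\|v+r\|\le n^{1/p}/6)\le(2\pi)^{-n/2}(n/3)^n/n!\le e^{-n}.\tag{2.2}$$

**Smoothness of $L_p$.** If $U^*$ is a norming functional of $U\ne0$, then
$$0\le\|U+V\|-\|U\|-\langle U^*,V\rangle\le C\|U\|^{1-q}\|V\|^q.\tag{2.3}$$
For $p=1$ this follows from the triangle inequality.

**Concentration.** Let $Y$ be a sum of independent variables with values in $[0,a]$. For $0<\eta\le1$,
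$$\mathbb P(|Y-\mathbb EY|>\eta\,\mathbb EY)\le2e^{-\eta^2\mathbb EY/(3a)}.\tag{2.4}$$
If two subsets of $\{\pm1\}^b$ have the same uniform measure $a$ and are at Hamming distance at least $d$, then
$$a\le e^{-d^2/(2b)}.\tag{2.5}$$

### 2.1 Making every vector both flat and sparse

Subsampling works for flat vectors, and hashing works for sparse ones. The first step gives every vector both properties while nearly preserving all distances.

Let $J\ge p+1$ and $s>0$. Let $w$ be the symmetric tent function supported on $[0,J]$ with $\|w\|_{L_p(\mathbb R)}=1$. Then $0\le w\le1$ and $\|w'\|_{L_p}\le4/J$. Give $\Omega=[n]\times(0,\infty)$ the product of counting and Lebesgue measure, and define
$$f_x(i,\gamma)=\frac{x_i}{\gamma^{1/p}}\;w\!\left(\log\frac{\gamma\|x\|^p}{s|x_i|^p}\right),$$
with value $0$ if $x_i=0$.

**Lemma 2.1.** *The function $f_x$ is bounded by $\lambda_x:=\|x\|s^{-1/p}$, and its support has measure at most $se^J$. For all $x,y$,*
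$$\big|\,\|f_x-f_y\|-\|x-y\|\,\big|\le CJ^{-q}\|x-y\|.$$

*Proof.* If $f_x(i,\gamma)\ne0$, then $s<\gamma\|x\|^p/|x_i|^p<se^J$. This proves the first two claims.

Assume $x\neq y$. The substitution $u=\log\gamma$ identifies $f_x$ and $f_y$ isometrically with $(x_iW_i)_i$ and $(y_iW_i')_i$ in $\ell_p^n(L_p(\mathbb R))$, where $W_i,W_i'$ are translates of $w$. Put $\mu_i=\min\{|x_i|,|y_i|\}$ and $\kappa_i=\|W_i-W_i'\|$. When $\mu_i>0$,
$$\kappa_i\le\frac{4p}{J}\left(\Big|\log\frac{|x_i|}{|y_i|}\Big|+\Big|\log\frac{\|x\|}{\|y\|}\Big|\right).$$
For $1\le\theta\le2$ and $u\ge0$ we have $u^\theta\le e^u-1$. Thus $\min\{a,b\}|\log(a/b)|^\theta\le|a-b|$ for $a,b>0$. Apply this to the coordinates and to the norms, using $\|(\mu_i)_i\|\le\min\{\|x\|,\|y\|\}$. We get
$$\|(\mu_i\kappa_i^\theta)_i\|\le CJ^{-\theta}\|x-y\|\qquad(1\le\theta\le2).\tag{2.6}$$

Let $U_i=W_i$ if $|x_i|\ge|y_i|$, and $U_i=W_i'$ otherwise. Then
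$$x_iW_i-y_iW_i'=(x_i-y_i)U_i+E_i,\qquad E_i=\pm\mu_i(W_i-W_i').$$
Since $W_i$ and $W_i'$ are unit vectors, (2.3) gives $|\langle U_i^*,E_i\rangle|\le C\mu_i\kappa_i^q$.

The vector $A=((x_i-y_i)U_i)_i$ has norm $\|x-y\|$. It is normed by $A^*=(\phi_iU_i^*)_i$, where $\phi$ norms $x-y$. By (2.6) and Hölder's inequality,
$$\|E\|\le CJ^{-1}\|A\|,\qquad|\langle A^*,E\rangle|\le CJ^{-q}\|A\|.$$
Applying (2.3) to $A+E$ finishes the proof. ∎

### 2.2 Proof of Theorem 1.1

Sample a Poisson process of unit intensity on $\Omega$, and hash its points independently and uniformly into buckets $\mathcal P_1,\dots,\mathcal P_m$. The buckets are independent Poisson processes of intensity $1/m$. Writing $[\,\cdot\,]_\lambda$ for clipping to $[-\lambda,\lambda]$, set
$$F(x)_j=\Big[\sum_{\omega\in\mathcal P_j}f_x(\omega)\Big]_{\lambda_x}.$$

**Proposition 2.1.** *Let $0<\epsilon\le1$ and $m\ge1$. For suitable $J$ and $s$, and after multiplying $F$ by a constant, each pair $x\neq y$ satisfies $\|x-y\|\le\|F(x)-F(y)\|\le(1+\epsilon)\|x-y\|$ except with probability at most*
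$$2\exp\left(-e^{-C\epsilon^{-1/q}}\,m\,\frac{\|x-y\|^p}{\max\{\|x\|,\|y\|\}^p}\right).$$

*Proof.* Let $\eta$ be a small constant multiple of $\epsilon$, and take $J=C\eta^{-1/q}$ and $s=\eta e^{-2J}m$. By Lemma 2.1, the function $g=f_x-f_y$ has $\|g\|^p=(1\pm\eta)\|x-y\|^p$.

Choose $\Omega_0$ of measure $2se^J$ containing both supports. The number $Z$ of points of $\mathcal P_1$ in $\Omega_0$ is Poisson with mean $\theta=2\eta e^{-J}\le1$. Given $Z$, these points are uniform in $\Omega_0$, so each has $\mathbb E|g(\omega)|^p=\|g\|^p/(\theta m)$.

Put $Y_j=|F(x)_j-F(y)_j|^p$. No clipping occurs in the first bucket when $Z\le1$, so
$$\mathbb E[Y_1;Z\le1]=e^{-\theta}\|g\|^p/m.$$
In all cases $Y_1^{1/p}\le\sum_{\omega\in\mathcal P_1}|g(\omega)|+|\lambda_x-\lambda_y|$. Since $\mathbb E[Z^p;Z\ge2]\le C\theta^2$,
$$\mathbb E[Y_1;Z\ge2]\le C\theta^2\left(\frac{\|g\|^p}{\theta m}+\frac{\|x-y\|^p}{s}\right)\le\frac{C\eta}{m}\|x-y\|^p.$$
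Therefore $\mathbb E\sum_jY_j=(1\pm C\eta)\|x-y\|^p$. The $Y_j$ are independent and at most $2^p\max\{\|x\|,\|y\|\}^p/s$. Apply (2.4) and multiply $F$ by $1+C\eta$. ∎

*Proof of Theorem 1.1.* Put $k=\log(N/\delta)$. If the minimum in the theorem equals $n$, use the identity. We may thus assume $n\ge4k$.

Consider a pair with $R=\max\{\|x_i\|,\|x_j\|\}>0$; pairs with $R=0$ satisfy (1.2) trivially. The difference $\tilde x_i-\tilde x_j$ is Gaussian with independent coordinates of a common variance at least $\sigma^2R^2$. Outside the exceptional events of (2.1) and (2.2), each of probability at most $e^{-4k}$,
$$\frac{\|\tilde x_i-\tilde x_j\|}{\max\{\|\tilde x_i\|,\|\tilde x_j\|\}}\ge\frac{\sigma n^{1/p}/6}{1+(K+3)\sigma n^{1/p}}\ge c\tau.$$
For $m$ of the stated size, Proposition 2.1 bounds the conditional failure probability of this pair by $2e^{-4k}$. The total failure probability is at most $\big(N+3\binom N2\big)e^{-4k}\le\delta$.

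To evaluate $F$, store for each $i$ the sampled points with $\gamma<se^J$ in increasing order. For each nonzero $x_i$, scan this list up to $se^J|x_i|^p/\|x\|^p$. The expected number of points used is $se^J\le m$. ∎

*Proof of Corollary 1.1.* By [2] we may assume $X\subset\ell_p^n$. For (i), translate so that $0\in X$, and apply Proposition 2.1 with a union bound. For (ii), apply (i) with accuracy $\epsilon/4$ to a maximal $\epsilon/4$-separated subset, and send each point to the image of a nearest point of that subset. ∎

### 2.3 Reduction to a finite set

We turn to the lower bound. Assume that an oblivious $D$-embedding for noisy vectors exists, and put $\beta=24\delta/N$.

**Lemma 2.2.** *Suppose $\tau<1$. For every finite $X\subset\mathbb R^n$ there is a random map $G:X\to\mathbb R^m$ such that each pair $x,y\in X$ satisfies, with probability at least $1-\beta$,*
$$\|x-y\|-\zeta\le\|G(x)-G(y)\|\le D(\|x-y\|+\zeta),\qquad\zeta=K\tau(\|x\|+\|y\|).\tag{2.7}$$
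*If the embedding is linear and $\tau\le1/(4KD)$, the same holds with $(\tau,D)$ replaced by $(0,3D)$.*

*Proof.* Take any distribution on a finite list of pairs, and apply Definition 1.1 to $\lfloor N/2\rfloor\ge N/3$ independent samples from it. Since $e^{-5\delta/3}<1-\delta$, some realization of $F$ fails on a random noisy pair with probability at most $5\delta/N$. The minimax theorem now gives:

$(*)$ For any finite list of pairs, some mixture $f$ of realizations of $F$ fails on each pair, after independent noise is added to its two members, with probability at most $6\delta/N$.

Put $G(x)=f(\tilde x)$, with the noises independent and conditioned on $\|r\|\le Kn^{1/p}$. By (2.1), conditioning multiplies the failure probability of a pair by at most $4$. The triangle inequality gives (2.7).

In the linear case, apply $(*)$ to the pairs $(v,0)$ and $(v,v)$ for $v\in X-X$. As $r-r'$ has the law of $\sqrt2\,r$, the second pair shows that $\|f(\tilde v-v)\|\le D\|\tilde v-v\|$ except with probability $6\delta/N$. Combine this with the first pair and condition on $\|r\|\le Kn^{1/p}$. Except with probability $\beta$ we obtain $\|v\|/2\le\|f(v)\|\le3D\|v\|/2$. Take $G=2f$. ∎

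From now on, $X$ is the finite set of all points used in the argument. Call a pair *good* if (2.7) holds, and *long* if $\zeta\le\|x-y\|/2$. A good long pair is stretched by a factor between $1/2$ and $2D$.

Let $T_\lambda a=a-[a]_\lambda$, applied coordinatewise. This map is odd and 1-Lipschitz. For $x\ne y$ define
$$\pi_s(x,y)=\mathbb E\left[\frac{\|T_\lambda(G(x)-G(y))\|^p}{\|x-y\|^p}\ ;\ (x,y)\text{ good}\right],\qquad\lambda=\|x-y\|s^{-1/p}.$$
A small value of $\pi_s$ means that the image of the pair is spread over at least about $s$ coordinates. In particular, if $\beta\le1/2$,
$$\pi_s(x,y)\le4^{-p}/2\ \text{ for a long pair}\quad\Longrightarrow\quad m\ge4^{-p}s.\tag{2.8}$$
Indeed, in some good outcome the thresholded part has norm at most $\|x-y\|/4$. The clipped part then has norm at least $\|x-y\|/4$ and at most $\lambda m^{1/p}$.

### 2.4 The diagonals of a small cube are spread out

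The next lemma supplies the factor $\log(N/\delta)$.

**Lemma 2.3.** *For each $\alpha\in(0,1)$ there is $c_1=c_1(\alpha,p,D)>0$ with the following property. Let $v_1,\dots,v_b$ be nonzero vectors with disjoint supports and equal norms. For $u\in\{\pm1\}^b$ put $x_u=x_0+\sum_ju_jv_j$ and $L=\|x_u-x_{-u}\|$. If $4^b\beta\le c_1$ and $\tau\|x_u\|\le c_1L$ for all $u$, then*
$$\mathbb E_u\,\pi_{c_1b}(x_u,x_{-u})\le\alpha.$$

*Proof.* Normalize $L=1$. Choose $\eta<1/2$ with $3(4D\eta)^p\le\alpha$, and require $c_1\le\min\{\eta^p,\eta/(2K)\}$. Then $\zeta\le\eta$ for all pairs of vertices, and all these pairs are good except with probability $\eta^p$. The exceptional event contributes at most $(2D\eta)^p$ to the average. Fix a $G$ outside it.

Let $V(u)=T_\lambda(G(x_u)-G(x_{-u}))$ with $\lambda=(c_1b)^{-1/p}$. The function $V$ is odd, $\|V(u)\|\le2D$, and $V(u)$ has at most $k=(2D)^pc_1b$ nonzero entries. If $u,u'$ differ in at most $\eta^pb$ places, then $\|V(u)-V(u')\|\le4D\eta$.

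Let $A=\{u:\|V(u)\|>4D\eta\}$. For $\xi\in\{\pm1\}^m$ put
$$A_\xi=\{u\in A:\ \xi_jV_j(u)\ge0\text{ for all }j\}.$$
Averaging over $\xi$ gives a choice with $\mathbb P(A_\xi)\ge2^{-k}\mathbb P(A)$. If $u\in A_\xi$ and $u'\in-A_\xi$, then $V_j(u)V_j(u')\le0$ for every $j$, so $\|V(u)-V(u')\|>4D\eta$. Hence $A_\xi$ and $-A_\xi$ are at Hamming distance more than $\eta^pb$. By (2.5),
$$\mathbb P(A)\le2^ke^{-\eta^{2p}b/2}\le e^{-\eta^{2p}b/4}$$
for small $c_1$. This is at most $\eta^p$ once $b\ge b_0(\eta)$. For $b<b_0(\eta)$, a small $c_1$ makes $k<1$, and then $V=0$. In both cases $\mathbb E_u\|V(u)\|^p\le(4D\eta)^p+(2D\eta)^p$. ∎

### 2.5 Near-isometries double the spread

The two lemmas here supply the dependence on $\epsilon$ and are needed only for part (b). Assume $D=1+\epsilon$ and $\tau\le\epsilon\le1$.

Each proof uses at most five points at a time, with distances at most $CL$ and with $\zeta\le C\epsilon L$. We work on the event that all their pairs are good, which costs $C\beta$ in the estimate for $\pi$. On this event, $G$ changes the $p$-th power of each distance by at most $C\epsilon L^p$.

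**Lemma 2.4.** *Let $p<2$, and let $x,y$ have disjoint supports, with $L=\|x+y\|>0$. Then*
$$\pi_s(0,x+y)\le\pi_s(x,y)+C(\epsilon^{1/p}+\beta).\tag{2.9}$$
*If also $\|x\|=\|y\|$, then*
$$\pi_{2s}(0,x+y)\le\tfrac12\big(\pi_s(0,x)+\pi_s(0,y)\big)+C(\epsilon^{1/p}+\beta).\tag{2.10}$$

*Proof.* Let $a_0,a_1,a_2,a_3$ be the values of one coordinate of $G$ at $0,x,x+y,y$. With indices modulo $4$, put
$$\Delta=\sum_i|a_i-a_{i+1}|^p-|a_0-a_2|^p-|a_1-a_3|^p,$$
$$d=\min\{|a_0-a_1|+|a_2-a_3|,\ |a_0-a_3|+|a_1-a_2|\}.$$
We claim that $d^p\le C\Delta$. Let $\nu$ be the signed measure with mass $(-1)^i$ at $a_i$. The identity $|a|^p=c\int(1-\cos\xi a)|\xi|^{-1-p}\,d\xi$ gives
$$\Delta=\frac c2\int|\hat\nu(\xi)|^2|\xi|^{-1-p}\,d\xi.$$
The function $H(a)=\nu((-\infty,a])$ is integer valued, and $d=\int|H|$ by the formula for transportation distance on the line. Plancherel's theorem and $|\hat\nu|\le4$ give, for any $R>0$,
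$$2\pi d\le2\pi\int H^2=\int|\hat\nu(\xi)|^2\xi^{-2}\,d\xi\le CR^{p-1}\Delta+32/R.$$
For $d>0$, taking $R=32/d$ proves the claim.

For the original four points, the $p$-th powers of the sides and of the diagonals have the same sum. So the sum of $\Delta$ over the coordinates is at most $C\epsilon L^p$, and the vector of the values $d$ has norm at most $C\epsilon^{1/p}L$. In each coordinate,
$$|a_0-a_2|\le|a_1-a_3|+d,\qquad|a_0-a_2|\le\max\{|a_0-a_1|,|a_0-a_3|\}+d.$$
Threshold these inequalities and take norms, $p$-th powers and expectations. This gives (2.9) and (2.10). In (2.10) the thresholds agree because $L(2s)^{-1/p}=\|x\|s^{-1/p}$. ∎

**Lemma 2.5.** *Let $p>2$, $L=\|x-y\|>0$ and $\tau\|x\|\le5\epsilon L$. If $y-x=v_0+v_1$, where $v_0,v_1$ have disjoint supports and equal norms, then*
$$\pi_{2s}(x,y)\le\tfrac12\big(\pi_s(x,x+2v_0)+\pi_s(y-2v_1,y)\big)+C(\sqrt\epsilon+\beta).\tag{2.11}$$
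*For any $v$ with $\|v\|\le4L$,*
$$\pi_s(x,y)\le\pi_s(x+v,y+v)+C(\epsilon^{1/p}+\beta).\tag{2.12}$$

*Proof.* Put $o=x+v_0=y-v_1$. The points $o\pm v_0$, $o\pm v_1$ form a quadrilateral with sides $L$ and diagonals $2^{1-1/p}L$. One of its sides is $(x,y)$.

In one coordinate of $G$, let $A_0,A_1$ be the half-differences along the diagonals, and let $Z$ be the difference of their midpoints. The four sides are $|Z\pm A_0\pm A_1|$. Put $\rho^2=Z^2+A_0^2+A_1^2$ and $d=|Z|+\min_i|A_i|$. Jensen's inequality gives
$$\begin{aligned}\tfrac14\sum_{\pm,\pm}|Z\pm A_0\pm A_1|^p-|A_0|^p-|A_1|^p&\ge\rho^p-|A_0|^p-|A_1|^p\\&\ge\rho^{p-2}\big(Z^2+(1-2^{1-p/2})\min_iA_i^2\big)\ge c\rho^{p-2}d^2.\end{aligned}$$
Summed over the coordinates, the left side is at most $C\epsilon L^p$, and $\sum\rho^p\le CL^p$. By Cauchy–Schwarz, $\sum\rho^{p-1}d\le C\sqrt\epsilon L^p$.

Each side $S$ satisfies $S\le\max_i|A_i|+d$, so
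$$(S-\lambda)_+^p\le(|A_0|-\lambda)_+^p+(|A_1|-\lambda)_+^p+C\rho^{p-1}d.$$
Sum this with $\lambda=L(2s)^{-1/p}$. The threshold defining $\pi_s$ for a diagonal is $2\lambda$, and (2.11) follows.

For (2.12), let $o'$ be the common midpoint of $(x,y+v)$ and $(x+v,y)$. We use Clarkson's inequality
$$\|\tfrac{U+V}2\|^p+\|\tfrac{U-V}2\|^p\le\tfrac12(\|U\|^p+\|V\|^p)$$
with $U=G(x)-G(o')$ and $V=G(y+v)-G(o')$. It places $G(x)+G(y+v)$ within $C\epsilon^{1/p}L$ of $2G(o')$. The same holds for $G(x+v)+G(y)$. Thus the increments of $G$ on $(x,y)$ and on $(x+v,y+v)$ differ by at most $C\epsilon^{1/p}L$. ∎

### 2.6 Proof of Theorem 1.2

The following proposition multiplies the three factors. In it, $b$ accounts for the confidence, $t$ for the noise and $h$ for the accuracy. Its proof uses only the conclusion (2.7) of Lemma 2.2.

**Proposition 2.2.** *Let $p\ne2$. There is $c_2>0$ with the following property. Let $b\ge1$ and $h\ge0$ be integers and let $t\geq1$ be a power of two, with*
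$$bt2^h\le n,\qquad4^b\beta\le c_2,\qquad\tau t^{1/p}\le c_2.$$
*If $p<2$, assume $\beta\log t\le c_2$. If $h\ge1$, assume $D=1+\epsilon$, $\tau t^{1/p}\le\epsilon$ and $h(\epsilon^{1/q}+\beta)\le c_2$. Then $m\ge c\,bt2^h$.*

Fix $\alpha=4^{-p}/100$ and take $c_1$ from Lemma 2.3. The constant $c_2\le c_1$ is chosen small enough for the estimates below.

*Proof for $p<2$.* Split the coordinates of $\{0,1\}^{tb}$ into $t$ blocks of size $b$. For nonempty $S\subset[t]$, let $x^S$ be $x$ with the blocks in $S$ complemented. The pair $(x,x^S)$ is long, and $\|x-x^S\|^p=b|S|$.

Put $\lambda_0=c_1^{-1/p}$. For a constant $\lambda>\lambda_0$ chosen below, define
$$\Psi(y)=\sum_j\big((\lambda^2+y_j^2)^{p/2}-\lambda^p\big).$$
Each summand lies between $(|y_j|-\lambda)_+^p$ and $\min\{|y_j|^p,\lambda^{p-2}y_j^2\}$. Splitting the coordinates at $|y_j|=2\lambda_0$ gives
$$\|T_\lambda y\|^p\le\Psi(y)\le2^p\|T_{\lambda_0}y\|^p+(2\lambda_0/\lambda)^{2-p}\|y\|^p.\tag{2.13}$$
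Moreover,
$$(\lambda^2+a^2)^{p/2}-\lambda^p=c\int_0^\infty(1-e^{-ua^2})e^{-u\lambda^2}u^{-1-p/2}\,du.$$
Gaussian kernels are positive definite, so $\Psi(y-y')$ is a squared Hilbert distance. Consequently, on any quadrilateral, the sum of $\Psi$ over the diagonals is at most its sum over the sides.

Define
$$a_j=\frac1{b2^j}\,\mathbb E\big[\Psi(G(x)-G(x^S))\ ;\ (x,x^S)\text{ good}\big],$$
where $x$ is uniform and $S$ is a uniform dyadic interval of size $2^j$. Lemma 2.3, applied within one block, and (2.13) give
$$a_0\le2^p\alpha+(2\lambda_0/\lambda)^{2-p}(2D)^p\le5\alpha$$
for a sufficiently large constant $\lambda$.

Let $S_0,S_1$ be the halves of $S$, and consider the quadrilateral $x,x^{S_0},x^S,x^{S_1}$. If its four sides are good, use the quadrilateral inequality. Otherwise, which has probability at most $4\beta$, use the bound $\Psi\le(2D)^pb|S|$ for each good diagonal. This yields
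$$a_{j+1}\le a_j+4(2D)^p\beta.$$
Hence $a_{\log_2t}\le6\alpha$. By (2.13), some vertex $x$ satisfies
$$\pi_s(x,\mathbf 1-x)\le6\alpha,\qquad s=tb/\lambda^p.$$
If $h=0$, (2.8) finishes the proof.

If $h\ge1$, run this argument on each of $2^h$ disjoint sets $I$ of $tb$ coordinates. By (2.9), each has $\pi_s(0,\mathbf 1_I)\le6\alpha+C(\epsilon^{1/p}+\beta)$. Merge the sets in pairs $h$ times, using (2.10). Their union $U$ satisfies
$$\pi_{2^hs}(0,\mathbf 1_U)\le6\alpha+C(h+1)(\epsilon^{1/p}+\beta)\le7\alpha.$$
Now (2.8) gives $m\ge c\,bt2^h$. ∎

*Proof for $p>2$.* Use $t$ blocks of coordinates, each indexed by $[b]\times[2^h]$. Let $u_1,\dots,u_t\in\{\pm1\}^b$ be independent and uniform, and let $M=\lceil80Dt^{1/p}\rceil$. For $z\in\{0,\dots,M\}^t$, let $x(z)$ have $i$-th block $(2z_i/M-1)\,u_i\otimes\mathbf 1$. Write $z^{i\to l}$ for $z$ with its $i$-th entry replaced by $l$.

The pair $x(z^{i\to0}),x(z^{i\to M})$ has length $L=2(b2^h)^{1/p}$. All points $x(z)$ have norm at most $t^{1/p}L/2$, so their pairs have $\zeta\le L/(80D)$.

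*Step 1: these pairs are spread out.* We claim that for all $z$ and $i$,
$$\mathbb E_u\,\pi_s\big(x(z^{i\to0}),x(z^{i\to M})\big)\le2\alpha,\qquad s=c_1b2^h.\tag{2.14}$$
The midpoint $x_0$ of the pair does not depend on $u_i$, so for $h=0$ this is Lemma 2.3.

For $h\ge1$, apply (2.11) recursively, halving the index set $[2^h]$ each time. A pair at depth $j$ has difference $2^{j+1}u_i\otimes\mathbf 1_I$ with $|I|=2^{h-j}$, and length $L_j=2^{j(1-1/p)}L$. It shares an endpoint with its parent. Its endpoints are therefore within $L/2+L_1+\dots+L_j\le4L_j$ of $x_0$. Their norms are at most $5t^{1/p}L_j$, so Lemma 2.5 applies at every depth.

At depth $h$, use (2.12) to centre each pair at $x_0$. It becomes $x_0\pm2^hu_i\otimes e_l$ for some $l$, to which Lemma 2.3 applies. The accumulated error is at most $Ch(\sqrt\epsilon+\beta)+C(\epsilon^{1/p}+\beta)\le\alpha$. This proves (2.14).

*Step 2: an information bound.* Let $f:\{0,\dots,M\}^t\to\{\pm1\}^B$ be any function. Let $z\in\{0,\dots,M-1\}^t$, $\omega\in\{0,1\}^t$ and $i\in[t]$ be independent and uniform. Given $z$ and $i$, denote the law of $f((z+\omega)^{i\to l})$ by $Q_{z,i,l}$.

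For fixed $z$, Pinsker's inequality and the independence of the $\omega_i$ give
$$\tfrac12\sum_i\mathrm{TV}(Q_{z,i,z_i},Q_{z,i,z_i+1})^2\le\sum_iI(\omega_i;f(z+\omega))\le B,$$
where $I$ is mutual information and TV is total variation distance. The law $Q_{z,i,l}$ does not depend on $z_i$. Averaging over $z$, with Cauchy–Schwarz and the triangle inequality, gives
$$\mathbb E_{z,i}\,\mathrm{TV}(Q_{z,i,0},Q_{z,i,M})\le M\sqrt{2B/t}.\tag{2.15}$$

*Step 3: a separating functional.* Put
$$a^0=G(x(z^{i\to0})),\qquad a^1=G(x(z^{i\to M})),$$
and define $y^0,y^1$ in the same way from $z+\omega$. Let $\lambda=Ls^{-1/p}$. Let $\mathcal E$ be the event that the pairs underlying $(a^0,a^1)$, $(a^0,y^0)$ and $(a^1,y^1)$ are good and that $\|T_\lambda(a^1-a^0)\|\le L/4$. By (2.14),
$$\mathbb P(\mathcal E^c)\le3\beta+2\cdot4^p\alpha\le1/10.$$

On $\mathcal E$ we have $\|y^l-a^l\|\le D(t^{1/p}L/M+\zeta)\le L/40$ for $l=0,1$. Also $v=[a^1-a^0]_\lambda$ has $\|v\|\ge L/4$, which shows that $m\ge4^{-p}s$.

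Let $\phi_j=\operatorname{sgn}(v_j)|v_j|^{p-1}/\|v\|^{p-1}$, with $\phi=0$ if $v=0$. On $\mathcal E$, the vector $\phi$ has dual norm one and $\langle\phi,a^1-a^0\rangle\ge\|v\|$. Hence
$$|\langle\phi,y^0-a^0\rangle|\le\frac L{40},\qquad\langle\phi,y^1-a^0\rangle\ge\frac{9L}{40},\qquad\|\phi\|_2^2\le\Big(\frac{\lambda}{\|v\|}\Big)^{p-2}\le Cs^{2/p-1}.\tag{2.16}$$
On $\mathcal E$ we also have $\|y^l-a^0\|_2\le\rho:=3DLm^{1/2-1/p}$.

*Step 4: a short sketch.* For $k\le B$, independently draw $g_k\sim N(0,I_m)$, $\theta_k$ uniform on $[0,2\pi]$, and $\xi_k$ uniform on $[-1,1]$. Define the bits
$$\Pi_k(y)=\operatorname{sgn}\big(\sin(\langle g_k,y\rangle/\rho+\theta_k)+\xi_k\big)$$
and the statistic
$$Z(y)=\frac{2\rho}B\sum_{k\le B}\Pi_k(y)\,\langle g_k,\phi\rangle\cos(\langle g_k,a^0\rangle/\rho+\theta_k).$$
Integrating over $\xi_k$, $\theta_k$ and $g_k$ in turn gives
$$\mathbb EZ(y)=\langle\phi,y-a^0\rangle\,e^{-\|y-a^0\|_2^2/(2\rho^2)},\qquad\operatorname{Var}Z(y)\le4\rho^2\|\phi\|_2^2/B.$$
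On $\mathcal E$, (2.16) gives $\mathbb EZ(y^0)\le L/40$ and $\mathbb EZ(y^1)\ge5L/40$. Take $B=\lceil C(m/s)^{1-2/p}\rceil$ with $C$ large. By Chebyshev's inequality, the test $Z>3L/40$ errs on each of $y^0,y^1$ with conditional probability at most $1/10$. Unconditionally, it accepts $y^1$ with probability at least $4/5$ and $y^0$ with probability at most $1/5$.

Given $G,u,z,i$ and the variables $(g_k,\theta_k,\xi_k)$, the test is a function of $\Pi(y)$ alone. Apply (2.15) to $f=\Pi\circ G\circ x$ and take expectations. We obtain $M\sqrt{2B/t}\ge3/5$, so $B\ge ct^{1-2/p}$. Since $m\ge4^{-p}s$, we also have $B\le C(m/s)^{1-2/p}$. Therefore $m\ge cst\ge c\,bt2^h$. ∎

*Proof of Theorem 1.2.* For large $C_0$, Proposition 2.2 allows every $b$ up to some $b_*\ge\max\{1,c\log(N/\delta)\}$. When $p<2$, the condition $\beta\log t\le c_2$ holds for all $t\le n$.

Suppose it allows $t\le t_*$ and $h\le h_*$, where $t_*\ge1$. Raise the three parameters from their least values, one step at a time. Each step at most doubles $bt2^h$, so there is an admissible choice with
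$$bt2^h\ge\tfrac14\min\{n,\ b_*t_*2^{h_*}\}.$$

(a) If $\tau\le c_2$, take $h_*=0$ and $t_*=(c_2/\tau)^p$.

If $\tau>c_2$, it suffices to prove $m\ge c\min\{n,\log(N/\delta)\}$. The statement $(*)$ holds for every $\sigma$; apply it to the pair $(e_1,e_1)$. Draw $N'=\lfloor(\beta+4e^{-n})^{-1/2}\rfloor$ noisy copies of $e_1$, each conditioned on $\|r\|\le Kn^{1/p}$. By (2.2) and a union bound, in some outcome all pairs satisfy (1.2) and have distance between $\sigma n^{1/p}/6$ and $2K\sigma n^{1/p}$. Comparing volumes gives $N'\le(1+24KD)^m$. Together with $m\ge1$, this is the required bound.

(b) If $\epsilon>c_2$, this follows from (a). Otherwise take $t_*=(\epsilon/\tau)^p$ and $h_*=\lfloor c_2\epsilon^{-1/q}/25\rfloor$, which is allowed because $\beta\le24\epsilon$. The factor $\epsilon^p$ is absorbed by decreasing the constant in the exponent.

(c) Use the last statement of Lemma 2.2, and apply Proposition 2.2 with $\tau=0$, distortion $3D$, $h=0$ and $t_*=n$. ∎

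## 3 Discussion and conclusion

Noise keeps any two data points apart by about a fraction $\tau$ of their norms. A linear map sees only their difference and cannot use this fact. A nonlinear map can choose its sampling rates from each vector's own entries. The difference of two vectors then occupies at least about a fraction $\tau^p$ of the sampled mass, which accounts for the dimension.

**Discussion on Theorem 1.1.** For fixed $p\neq2$ and fixed distortion $D>1$, under the side conditions of the two theorems, the optimal dimension has order
$$\min\Big\{n,\ \Big(1+\frac1{\sigma^pn}\Big)\log\frac N\delta\Big\}.$$
Reduction becomes possible at $\sigma\asymp(\log(N/\delta)/n^2)^{1/p}$, and the Euclidean order $\log(N/\delta)$ is reached at $\sigma\asymp n^{-1/p}$. The noise need not dominate the signal. When $\tau$ is small, (2.1) shows that the embedding also preserves the original distances, up to a further additive error $C\tau(\|x_i\|+\|x_j\|)$.

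**Discussion on Theorem 1.2.** The exponent of $1/\tau$ equals $p$ for every $p\ne2$ and drops to $0$ at $p=2$. Some lower bound on $N/\delta$ that grows with $n$ is necessary at $p=1$, since [12] gives a linear embedding whose dimension is exponential in $N/\delta$, up to logarithms in the exponent, but independent of $n$ and $\sigma$.

Two questions are left open. Our lower bounds concern oblivious maps, and a map fitted to the noisy data may have a better dependence on $\tau$. Also, the dependence on $\epsilon$ is shown to be optimal only when $\epsilon\ge\max\{\tau,\delta/N\}$, and only up to the constant in the exponent.

In conclusion, any fixed relative amount of noise restores oblivious embeddings of logarithmic dimension in every $\ell_p$ with $1\le p<\infty$, and outside the Euclidean case the dimension must grow like $\tau^{-p}$ as the noise decreases.
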